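# Hidden Oscillations and a Characterization of Kernels for Radial Basis Function Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*— Krzyżak, Linder, and Lugosi asked which kernels make empirical error minimization over radial basis function (RBF) nets converge as it does for window kernels. We show that for continuous kernels this is exactly a question about VC dimension. Our main result decides whether that dimension is finite, in all input dimensions, for every product kernel whose profile is piecewise a finite sum of cosines with Pfaffian amplitudes and phases. The criterion depends on the phases alone: no amplitude, however small, can hide an oscillating term from the network. Either the VC dimension is polynomial and the classifier is strongly universally consistent, or it is infinite for a fixed number of nodes and no growth rate of the network guarantees consistency. We also prove that finite VC dimension forces an arbitrary continuous profile to be smooth on an open set of full measure.**

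## I. Introduction

An RBF net with $k$ nodes and kernel $K:\mathbb R^d\to\mathbb R$ is a function

$$f(x)=\sum_{i=1}^k w_iK(A_i[x-c_i])+w_0 \tag{1}$$

with real weights $w_i$, centers $c_i\in\mathbb R^d$, and nonsingular matrices $A_i$. It classifies $x$ as $1$ if $f(x)>0$ and as $-1$ otherwise. Let $\mathcal G_k$ be the class of these classifiers, $S_k(n)$ its shatter coefficient, and $V_k$ its VC dimension.

Given $n$ independent copies of a pair $(X,Y)$, let $g_n$ minimize the number of training errors over $\mathcal G_{k_n}$. Write $L(g)$ for the error probability of $g$ and $L^*$ for the Bayes risk. We call a sequence $k_n\to\infty$ *admissible* if $L(g_n)\to L^*$ almost surely, for every distribution and every choice of the minimizers.

Krzyżak, Linder, and Lugosi [14] proved that for window kernels, such as the indicator of a ball, every sequence with

$$k_n\to\infty,\qquad k_n\log n/n\to0 \tag{2}$$

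is admissible. Adapting a construction of Macintyre and Sontag [16] (see also [21]), they also found a unimodal kernel with $V_2=\infty$. It consists of a regular part and a small oscillating term, and a symmetry allows two nodes to cancel the regular part. They left open the problem of characterizing the kernels that behave like windows.

The general results available are sufficient conditions. The VC dimension is polynomial for Pfaffian kernels, by Karpinski and Macintyre [11]. It is finite for kernels definable in an o-minimal structure [13], [16], which include generic smooth functions restricted to a cube [7], [15]. Schmitt [19] gave superlinear lower bounds for particular kernels, and Yarotsky [22] studied formulas in which the sine is available as an operation.

These results do not decide the fate of a kernel in which an oscillating term is buried under a much larger one. The network can evaluate only the whole kernel, and in general no symmetry cancels the larger part.

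We solve this problem for product kernels with Pfaffian amplitudes and phases. The key fact is that *each oscillating term is an algebraic function of the argument, the kernel, and finitely many of its derivatives*. An algebraic function has boundedly many branches. A counting argument shows that this ambiguity is too small to keep the VC dimension finite, unless the phase is essentially a logarithm.

Section II reduces consistency to VC dimension. The characterization, Theorem 2, is stated in Section III and proved in Sections IV and V. Section VI gives a necessary condition for arbitrary continuous profiles. The known results that we use are collected in Appendix A.

## II. Consistency and VC Dimension

Call $K$ *regular* if it is bounded and integrable, has nonzero integral, tends to zero at infinity, and is continuous and nonzero at some point $p$. For such a kernel the approximation error tends to zero [14, Theorem 1 and proof of Theorem 4]. By Lemma 8 and the Borel–Cantelli lemma, $k_n\to\infty$ is therefore admissible whenever

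$$\log S_{k_n}(2n)=o(n). \tag{3}$$

The usual VC lower bounds give no converse, because their distributions change with $n$. Scale invariance lets us build one distribution that works for infinitely many $n$.

*Theorem 1:* Let $K$ be regular and continuous.

1) An admissible sequence exists iff $V_k<\infty$ for all $k$.
2) All sequences satisfying (2) are admissible iff $V_k=O(k\log k)$.
3) If $d\ge4$, every admissible sequence satisfies (2). This part holds for all regular kernels, including windows.

Say that a finite set $Z$ is *stably shattered* if for every labeling $y:Z\to\{-1,1\}$ there is a net $f$ with $y(z)f\ge1$ on a neighborhood of each $z\in Z$. Let $V_k^\circ$ be the supremum of the sizes of such sets for $k$ nodes. If $K$ is continuous, then $V_k^\circ=V_k$: lower the bias slightly and rescale the weights.

*Lemma 1:* Let $K$ be regular and $\gamma>0$. Suppose that for every $M$ there are arbitrarily large $n$ with

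$$M\,V^\circ_{\lfloor k_n/M\rfloor-1}\ge\gamma n.$$

Then $k_n$ is not admissible.

*Proof:* We construct nested generations of disjoint closed balls, starting from one ball. Suppose the current generation has $M$ balls. Choose $n$ larger than all earlier choices, and a set $Z$ with $M|Z|\ge\gamma n$ that is stably shattered by nets with $\lfloor k_n/M\rfloor-1$ nodes. Fix one net for each labeling. We may take the neighborhoods to be disjoint closed balls of a common radius $\eta$.

To the center $c$ of each current ball assign one of these nets, written as $f_c=h_c+w_c$ with $w_c$ its bias. Put

$$f(x)=\sum_c\left[h_c\!\left(\frac{x-c}{\epsilon}\right)+\frac{w_c}{K(p)}K\!\left(p+\frac{x-c}{\sqrt\epsilon}\right)\right].$$

This net has at most $k_n$ nodes. As $\epsilon\to0$, regularity gives $f(c+\epsilon z)\to f_c(z)$ uniformly for bounded $z$. For small $\epsilon$, the $M|Z|$ balls with centers $c+\epsilon z$, $z\in Z$, and radius $\epsilon\eta$ are disjoint, lie in their parents, and can be labeled arbitrarily by $\mathcal G_{k_n}$. They form the next generation. We let the radii tend to zero.

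Let the distribution of $X$ give equal mass to the balls of each generation, and let $Y=1$, so that $L^*=0$. At each chosen $n$, one empirical minimizer assigns $1$ to the balls containing a sample point and $-1$ to the other balls. For this minimizer

$$\boldsymbol EL(g_n)=\left(1-\frac1{M|Z|}\right)^n\ge\left(1-\frac1{\gamma n}\right)^n\to e^{-1/\gamma}>0.\qquad\square$$

*Proof of Theorem 1:* 1) If all $V_k$ are finite, a sufficiently slow sequence satisfies (3) by Lemma 8. Otherwise Lemma 1 applies to every $k_n\to\infty$.

2) If $V_k=O(k\log k)$, then (2) gives $V_{k_n}=o(n)$, which implies (3). Otherwise choose an increasing sequence $l_m\ge m+1$ with $V_{l_m}\ge m^2l_m\log l_m$. Put

$$n_m=\lceil m^2l_m\log l_m\rceil,\qquad k_{n_m}=m(l_m+1),$$

and $k_n=\lceil\sqrt n\rceil$ for all other $n$. Since $k_{n_m}\log n_m/n_m=O(1/m)$, condition (2) holds. For $m\ge M$ we have $\lfloor k_{n_m}/M\rfloor-1\ge l_m$, so Lemma 1 applies with $\gamma=1$.

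3) Take the rectangles of Lemma 9, and fix a set of at most $k$ points for each subfamily. Encode a rectangle $[a_1,b_1]\times[a_2,b_2]$ by $y=(a_1,-b_1,a_2,-b_2)$. Encode a point $(q_1,q_2)$ by $v=(q_1,-q_1,q_2,-q_2)$, increased slightly in each coordinate. If the rectangle contains the point, then $y_l<v_l$ for all $l$. Otherwise $y_l>v_l$ for some $l$.

Let $x=(R^{y_1},\dots,R^{y_4},0,\dots,0)$ and $A=\operatorname{diag}(R^{-v_1},\dots,R^{-v_4},1,\dots,1)$. As $R\to\infty$, $Ax$ tends to zero in the first case and to infinity in the second. So for large $R$, the node $K(p+A\,\cdot)/K(p)$ is within $1/(4k)$ of one or zero, respectively, on a neighborhood of $x$. Summing the nodes and subtracting $1/2$ shows that $V_k^\circ\ge ck\log k$. If $k_n\ge\epsilon n/\log n$ infinitely often, Lemma 1 applies with $\gamma=c\epsilon/4$. □

## III. The Characterization

Pfaffian functions are defined in Appendix A. They include all functions formed on an interval from arithmetic operations, real powers, exponentials, logarithms, arctangents, and antiderivatives.

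Let $\mathcal T$ be the class of *profiles* $\kappa:\mathbb R\to\mathbb R$ with the following property. After finitely many points are removed, $\kappa$ is given on each remaining open interval by a finite sum

$$\kappa(t)=\sum_jF_j(t)\cos\varphi_j(t)$$

with $F_j$ and $\varphi_j$ Pfaffian. The product kernel with profile $\kappa$ is $K(x)=\prod_{l=1}^d\kappa(x^{(l)})$, and the radial kernel is $K(x)=\kappa(\|x\|)$.

Each interval has two *ends*. We approach an end through

$$t(s)=\tau\pm e^{\sigma s},\qquad s\to\infty,$$

where $\sigma=-1$ at a finite endpoint $\tau$, and $\sigma=1$, $\tau=0$ at infinity. Near an end, $\kappa$ has a *reduced form*

$$\kappa=F_0+\sum_{j=1}^rF_j\cos\varphi_j \tag{4}$$

in which $F_1,\dots,F_r$ are nonzero, $\varphi_j\to+\infty$, and $\varphi_j-\varphi_l$ is unbounded for $j\ne l$.

To obtain it, recall that a Pfaffian function has a finite or infinite limit. Put the terms with bounded phase into $F_0$, and change the signs of the remaining phases if necessary. Terms whose phases differ by bounded functions add up to $a\cos\varphi+b\sin\varphi$ with $a,b$ Pfaffian. This is a single term with phase $\varphi-\arctan(b/a)$, or $\varphi-\pi/2$ if $a=0$.

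Call a phase *logarithmic* if $\Psi(s)=\varphi(t(s))$ satisfies

$$\Psi(s)=\omega s+O(\log s) \tag{5}$$

for some real $\omega$, possibly zero. Both $s(\Psi'-\omega)$ and $s^2\Psi''$ have finite or infinite limits. Integration therefore shows that (5) is equivalent to $\Psi'=\omega+O(1/s)$, and that

$$\varphi\text{ is not logarithmic}\iff s^2|\Psi''(s)|\to\infty. \tag{6}$$

*Theorem 2:* For the product kernels with profile $\kappa\in\mathcal T$, the following are equivalent.

a) $V_k<\infty$ for all $k$ and $d$.

b) There is a constant $C$, depending only on $\kappa$, such that for all $k,d,n$
$$S_k(n)\le 2^{Ck^4d^6}\,n^{Ckd^2}.$$

c) At every end, all phases in (4) are logarithmic.

If $\kappa$ is regular, they are also equivalent to each of the following.

d) In every dimension some sequence $k_n$ is admissible.

e) In every dimension all sequences with $k_n\to\infty$ and $k_n^4/n\to0$ are admissible.

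Under c), the bound in b) holds for the radial kernels as well.

By Lemma 8, b) gives the distribution-free bound

$$\boldsymbol EL(g_n)-\inf_{g\in\mathcal G_{k_n}}L(g)\le C'\sqrt{\frac{k_nd^2\log n+k_n^4d^6}{n}}.$$

*Examples:*

1) The window, Gaussian, Cauchy, Laplace, and Epanechnikov profiles have no oscillating terms. For them we recover the polynomial bounds of [11].

2) The counterexample of [14] belongs to $\mathcal T$ and has a phase with $\Psi(s)=e^s$.

3) For small $\epsilon\neq0$, the profile $1/\cosh t+\epsilon\exp(-e^{t^2})\cos t$ is analytic, positive, and unimodal. It violates c), although its oscillating term is doubly exponentially small. Any nonzero Pfaffian amplitude would have the same effect.

4) Put $\ell=\log(e+t^2)$ and $\kappa=(2+\cos\varphi)/(1+t^2)$. Condition c) holds for $\varphi=\ell$ and $\varphi=\log\ell$, but fails for the intermediate phase $\varphi=\sqrt\ell$. None of these profiles is definable in an o-minimal structure.

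The implication b) ⇒ a) is immediate, b) ⇒ e) follows from (3), and e) ⇒ d) is trivial. In Section IV we show that if c) fails, then $V_k^\circ=\infty$ for some $k$ and $d$. Hence a) fails, and so does d) by Lemma 1. Section V proves c) ⇒ b).

## IV. Hidden Oscillations

Fix an end and a reduced form (4). We identify functions that agree near this end. Let $\mathcal H$ be the field of functions $a+ib$ with $a,b$ Pfaffian. Let $\mathcal M$ be the field of quotients of complex-valued analytic functions. Both are closed under $\partial=d/dt$. The first lemma is classical.

*Lemma 2:* The functions $1,e^{\pm i\varphi_1},\dots,e^{\pm i\varphi_r}$ are linearly independent over $\mathcal H$.

*Proof:* Take a nontrivial relation with the fewest terms, divide by one of its terms, and differentiate. This produces a shorter relation, whose coefficients must all vanish. Hence the ratio of two of the original terms is constant, and $e^{i\psi}\in\mathcal H$ for some unbounded Pfaffian $\psi$. Then $\cos\psi$ is a nonzero Pfaffian function with infinitely many zeros, contrary to Lemma 6. □

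The next lemma is the heart of the proof. Its use of derivations is in the tradition of Ax [3] and Rosenlicht [18].

*Lemma 3:* The terms $F_je^{\pm i\varphi_j}$, and hence their ratios $e^{2i\varphi_j}$, are algebraic over the field $\mathbb F=\mathbb C(t,\kappa,\kappa',\kappa'',\dots)$.

*Proof:* Choose a Pfaffian chain $y_l'=P_l(t,y_1,\dots,y_l)$, $1\le l\le q$, such that all $F_j$ and $\varphi_j$ are polynomials in $t,y_1,\dots,y_q$. Put $u_j=e^{i\varphi_j}$ and

$$\mathbb E=\mathbb C(t,y_1,\dots,y_q,u_1,\dots,u_r).$$

This field is closed under $\partial$ and contains $\mathbb F$.

Let $\mathcal D$ be the $\mathcal M$-vector space of derivations $\delta:\mathbb E\to\mathcal M$ that vanish on $\mathbb F$. In characteristic zero, an element of $\mathbb E$ annihilated by all of $\mathcal D$ is algebraic over $\mathbb F$. Since $\partial\mathbb F\subset\mathbb F$, the space $\mathcal D$ is closed under $\delta\mapsto\partial\delta-\delta\partial$.

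A derivation $\delta\in\mathcal D$ is determined by the coordinates

$$\xi_l=\delta y_l,\qquad \eta_j=\frac{\delta u_j}{u_j}-i\,\delta\varphi_j.$$

The equations $y_l'=P_l$ and $u_j'=i\varphi_j'u_j$ show that $\partial\delta-\delta\partial$ has coordinates $(\xi'-J\xi,\ \eta')$, where $J=(\partial P_l/\partial y_m)$.

The matrix $J$ is triangular and has real Pfaffian entries. So $W'=JW$ has an invertible solution obtained by real exponentials and antiderivatives, and the entries of $W$ are Pfaffian. Put $\zeta=W^{-1}\xi$. In the coordinates $(\zeta,\eta)$, the map $\delta\mapsto\partial\delta-\delta\partial$ is componentwise differentiation.

Thus $\mathcal D$ is identified with a subspace of $\mathcal M^{q+r}$ closed under differentiation. Take its basis in reduced row echelon form. The derivative of a basis vector lies in the subspace and vanishes in every pivot position, so it is zero. Hence $\mathcal D$ has a basis of derivations with constant $\zeta$ and $\eta$.

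For such a derivation, $\xi=W\zeta$ has entries in $\mathcal H$. Therefore $\delta F_j$, $\delta\varphi_j$, and $\delta u_j/u_j$ lie in $\mathcal H$, and $\delta(F_ju_j^{\pm1})\in\mathcal H\,u_j^{\pm1}$. Now

$$0=\delta\kappa=\delta F_0+\frac12\sum_{j=1}^r\left[\delta(F_ju_j)+\delta(F_ju_j^{-1})\right].$$

By Lemma 2 every summand vanishes. So all of $\mathcal D$ annihilates $F_ju_j^{\pm1}$. □

Lemma 3 determines the phase only up to finitely many alternatives, and it does not say which one is correct. The next lemma shows that this is enough.

*Lemma 4:* Let $\varphi$ be a Pfaffian phase that is not logarithmic, defined on an interval $I$ adjoining the end. Divide the unit circle into $8M$ equal half-open arcs. Suppose there are real functions $U_1,\dots,U_p$ on $I$ such that, for $t$ outside a discrete set, the truth values of $U_l(t)>0$ determine a list of at most $M$ arcs, one of which contains $e^{i\varphi(t)}$.

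Then some $U_l$ has the following property. For every $N$ there are $x_1,\dots,x_N$ and finitely many $a\ne0$, with all $\tau+ax_j\in I$, such that the sets $\{j:U_l(\tau+ax_j)>0\}$ include all subsets of $\{1,\dots,N\}$.

*Proof:* Put $\rho(s)=|\Psi''(s)|^{-1/2}$. By (6), $\rho=o(s)$. The derivative $\rho'$ has a limit, which must then be zero. Consequently $\rho(s+u\rho(s))/\rho(s)\to1$ uniformly for bounded $u\ge0$. Writing $\rho=\rho(s)$ and integrating $\Psi''$ twice, we obtain

$$\Psi(s+\rho\alpha+\rho\lambda)-\Psi(s+\rho\alpha)-\Psi(s+\rho\lambda)+\Psi(s)\to\pm\alpha\lambda \tag{7}$$

uniformly for bounded $\alpha,\lambda\ge0$, with a fixed sign.

Fix $n$. Let $\lambda_0=0$, and let $\lambda_1,\dots,\lambda_n$ be positive and rationally independent. The points

$$t_j(\alpha)=t(s+\rho\alpha+\rho\lambda_j)$$

have the form $\tau+ax_j$, with $a=\pm e^{\sigma(s+\rho\alpha)}$ and $x_j=e^{\sigma\rho\lambda_j}$.

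Let $\beta=\pi/(4M)$ be the length of an arc. By Kronecker's theorem there is a finite set of $\alpha>0$ for which the vectors $(\alpha\lambda_j)_{j=1}^n$ are $\beta/2$-dense in $(\mathbb R/2\pi\mathbb Z)^n$, in the maximum metric. By (7), for large $s$ the vectors

$$\big(\varphi(t_j(\alpha))-\varphi(t_0(\alpha))\big)_{j=1}^n \tag{8}$$

are $3\beta/4$-dense. After a small perturbation of the $\alpha$'s they are $\beta$-dense, and no $t_j(\alpha)$ lies in the exceptional set.

For each $\alpha$, record the arcs containing $e^{i\varphi(t_j(\alpha))}$, $0\le j\le n$. A record confines (8) to a box of side $2\beta$. The concentric boxes of side $4\beta$ cover the torus, so there are at least $(2M)^n$ different records.

If the conclusion fails, Sauer's lemma bounds the number of arrays of truth values of $U_l(t_j(\alpha))>0$ by $(n+2)^C$, with $C$ independent of $n$. Each array allows at most $M^{n+1}$ records. Thus $(2M)^n\le(n+2)^CM^{n+1}$, which is false for large $n$. □

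*Proof of Necessity in Theorem 2:* Suppose $\varphi_1$ is not logarithmic. By Lemma 3 there are an integer $m$ and a complex polynomial $Q(y;z)=\sum_{l=0}^MQ_l(y)z^l$ such that, on an interval $I$ adjoining the end,

$$Q\big(y(t);e^{2i\varphi_1(t)}\big)=0,\qquad y(t)=(t,\kappa(t),\dots,\kappa^{(m)}(t)),$$

and $Q_M(y(t))$ has only isolated zeros.

For each of the $8M$ arcs, consider the set of $y\in\mathbb R^{m+2}$ for which $Q_M(y)\neq0$ and $Q(y;\cdot)$ has a root in that arc. By the Tarski–Seidenberg theorem, these sets are Boolean combinations of finitely many sets $\{P>0\}$ with $P$ a real polynomial. Each $y$ belongs to at most $M$ of them. So Lemma 4 applies to $2\varphi_1$, and some function $U(t)=P(y(t))$ has the shattering property stated there.

It remains to imitate $U$ by nets. Let $d\ge\deg P$, and write $U$ as a homogeneous polynomial of degree $d$ in $1,t,\kappa,\dots,\kappa^{(m)}$. By Lemma 2, $\kappa$ is not constant on $I$, so we can choose $t_*\in I$ with $\kappa(t_*)\kappa'(t_*)\ne0$. For $t\in I$, as $h\to0$,

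$$\frac{\kappa(t_*+ht)}{\kappa(t_*)}\to1,\qquad \frac{\kappa(t_*+2ht)-\kappa(t_*+ht)}{h\kappa'(t_*)}\to t,\qquad \frac{\Delta_h^l\kappa(t)}{h^l}\to\kappa^{(l)}(t),$$

where $\Delta_h$ is the forward difference.

Substitute these expressions into $U$, with $t=\tau+ax$, and expand. We obtain a linear combination of $k$ products $\prod_{l=1}^d\kappa(a_lx+b_l)$ with all $a_l\ne0$, where $k$ depends only on $P$ and $d$. Each product is the value at $(x,\dots,x)$ of a node with a nonsingular diagonal matrix.

Only finitely many $a$ and $x_j$ are involved. Subtracting a small bias and then taking $h$ small, we get $k$-node nets that realize all labelings of the points $(x_j,\dots,x_j)$ with strict signs. These nets are continuous at those points, because all arguments of $\kappa$ lie in $I$. Hence $V_k^\circ=\infty$. □

For many classical profiles the nonlinear relation can be replaced by a linear one. Necessity then holds in each fixed dimension, and for radial kernels too.

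*Theorem 3:* Suppose c) fails at an end where each $T_j=F_je^{i\varphi_j}$ has a rational logarithmic derivative. Suppose also that $F_0$ solves a homogeneous linear differential equation with real polynomial coefficients, all of whose real solutions near that end are Pfaffian. Then in every dimension $d\ge1$ the product kernel has $V_k^\circ=\infty$ for some $k$. So does the radial kernel, if the end is approached through positive $t$.

This covers the sinc, Fejér, and Gabor profiles, as well as the counterexample of [14].

*Proof:* Assume $\varphi_1$ is not logarithmic. Let $\Lambda$ be the least common left multiple of the operator for $F_0$ and the first-order operators for $\overline T_1$ and for $T_j,\overline T_j$, $j\ge2$. Its solution space is the sum of theirs, so $\Lambda T_1\ne0$ by Lemma 2. Moreover $\Lambda T_1$ is a rational multiple of $T_1$, and hence is not a polynomial.

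After clearing denominators and multiplying on the left by a power of $\partial$, we may therefore assume that $\Lambda$ is a linear combination of operators $t^m\partial^l$ with $m\le l$, and that still $\Lambda T_1\neq0$. Then $\Lambda\kappa=\Lambda T_1/2=Re^{i\varphi}$, where $R>0$ and $\varphi-\varphi_1$ is bounded and Pfaffian.

Lemma 4 applies with $M=1$ to the eight functions $\operatorname{Im}(e^{-i\pi j/4}\Lambda\kappa)$, $0\le j\le7$. Each is a real linear combination of the functions

$$t^m\kappa^{(l)}(t)=\partial_\alpha^m\partial_\beta^{\,l-m}\kappa(\alpha t+\beta)\big|_{\alpha=1,\ \beta=0}.$$

Replacing these derivatives by finite differences proves the claim for $d=1$, as above. For larger $d$, put the data on a coordinate axis. In the product case, make the other arguments of $\kappa$ equal to $t_*$ on that axis. In the radial case, put the centers on the axis. □

## V. Logarithmic Phases

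The real field with the set $2^{\mathbb Z}$ adjoined defines only classes of finite VC dimension [8]. This suggests that a single term $\cos(\omega\log t)$ is harmless. Two incommensurable frequencies, however, already define the integers [9], so we argue directly.

The idea is that, up to a bounded error, a logarithmic phase splits into a part depending on the data and a part depending on the parameters. The maximal volume basis used below is a standard device; see, e.g., [2].

*Lemma 5:* Let $\Psi(s)=\omega s+\psi(s)$, where $\psi$ is Lipschitz, vanishes on $(-\infty,0]$, and satisfies $|\psi'(s)|\le C_0/\max(1,s)$ almost everywhere. Let $\sigma=\pm1$, $D\ge2$, and $z_1,\dots,z_n\in\mathbb R^D$.

There is a list of at most $(2nD)^{5D}$ pairs $(u,\iota)$, with $u\in\mathbb R^n$ and $\iota:\{1,\dots,n\}\to\{1,\dots,2D\}$, having the following property. For every $\theta\in\mathbb R^D$, some listed pair and some $v\in\mathbb R^{2D}$ satisfy

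$$\big|\Psi(\sigma\log|\langle\theta,z_j\rangle|)-u_j-v_{\iota(j)}\big|\le C\log D$$

whenever $\langle\theta,z_j\rangle\ne0$. Here $C$ depends only on $\omega$ and $C_0$.

*Proof:* Put $t_j=\langle\theta,z_j\rangle$. Among the vectors $z_j/t_j$ with $t_j\neq0$, choose a basis of their span that has maximal volume. Let $b_1,b_2,\dots$ be its indices. There are at most $(n+1)^D$ possibilities.

Write each nonzero $z_j$ in the span as $\sum_lc_{jl}z_{b_l}$. For the other indices $t_j=0$, and we set $u_j=0$ and $\iota(j)=1$. If $t_j\ne0$, then Cramer's rule and maximality give $|c_{jl}t_{b_l}/t_j|\le1$. Therefore

$$\max_l|c_{jl}t_{b_l}|\le|t_j|\le D\max_l|c_{jl}t_{b_l}|.$$

Let $l(j)$ be the first maximizing index. The map $j\mapsto l(j)$ is determined by the signs of at most $nD^2$ linear forms in the variables $|t_{b_l}|$. So it has at most $(2nD^2+1)^D$ possibilities.

Put $\gamma_j=\sigma\log|c_{j,l(j)}|$, $\alpha_l=\sigma\log|t_{b_l}|$, and $r_j=\gamma_j+\alpha_{l(j)}$. If $t_j\neq0$, then $r_j$ is within $\log D$ of $\sigma\log|t_j|$. Since $\Psi$ is Lipschitz, it suffices to split $\Psi(r_j)$.

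Consider the indices with $l(j)=l$. If all their $r_j$ are negative, then $\Psi(r_j)=\omega\gamma_j+\omega\alpha_l$. Otherwise let $r_*=\gamma_*+\alpha_l$ be the smallest nonnegative one, so that $r_j=r_*+(\gamma_j-\gamma_*)$. The function $\psi$ varies by at most $C_0$ on every interval $[s,2s]$, $s\ge0$. Hence, up to an error of $C_0$,

$$\Psi(r_j)=\begin{cases}[\omega\gamma_j]+[\omega\alpha_l+\psi(r_*)]&\text{if }0\le\gamma_j-\gamma_*\le r_*,\\[2pt] [\omega\gamma_j+\psi(\gamma_j-\gamma_*)]+[\omega\alpha_l]&\text{otherwise.}\end{cases}$$

When $\gamma_j<\gamma_*$, this holds because both $\psi(r_j)$ and $\psi(\gamma_j-\gamma_*)$ vanish.

Take the first bracket as $u_j$, and the second as one of two coordinates of $v$ reserved for $l$. The indices in the first case form an interval in the order of the $\gamma_j$, starting at $\gamma_*$. This leaves at most $(n+1)^2$ possibilities for each $l$. The total is at most $(n+1)^{3D}(2nD^2+1)^D\le(2nD)^{5D}$. □

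*Proof of Sufficiency in Theorem 2:* Below, $C$ denotes constants depending only on $\kappa$. Both kinds of nets have the form

$$w_0+\sum_{i=1}^kw_i\prod_{l=1}^{\nu}\kappa(\langle\theta_{il},z(x)\rangle), \tag{9}$$

where $z(x)\in\mathbb R^D$ has a coordinate equal to one.

For product kernels, $\nu=d$ and $z(x)=(x,1)$. For radial kernels, $\nu=1$ and $z(x)$ lists the monomials of degree at most two. In that case we replace $\kappa(t)$ by $\kappa(\sqrt t)$, extended by zero to $t<0$. This changes $s$ only by a constant factor and a bounded term, so c) is preserved. In both cases $\nu\le d$ and $\nu D\le3d^2$.

Cut the line at finitely many further points. Then $\kappa$ is a finite sum of multiples of point indicators and of terms

$$1_I(t)F(t)\cos\varphi(t). \tag{10}$$

In each term, either $\varphi$ is bounded on the open interval $I$, or $\varphi(t)$ equals a constant plus $\Psi(\sigma\log|t-\tau|)$ on $I$, with $\Psi$ as in Lemma 5.

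*Removing the Oscillation:* Fix $x_1,\dots,x_n$. For each of the $k\nu$ arguments $t$ in (9) and each unbounded phase, apply Lemma 5 to the linear form $t-\tau$. Round $u$ and $v$ to multiples of $2\pi$. For bounded phases take $u=v=0$. Altogether there are at most $(2nD)^{Ckd^2}$ choices of listed pairs, and every net belongs to one of them.

Fix a choice. At $x_j$ we may replace $\cos\varphi(t)$ in (10) by $\cos(\varphi(t)-u_j-v_{\iota(j)})$. Whenever $t\in I$, the new argument lies in $(-B,B)$, for an integer $B\le C\log D$. Regard the coordinates of the vectors $v$ as additional real parameters. There are then $p\le Ckd^2$ parameters.

*Passing to Functions on $\mathbb R^p$:* Represent every dichotomy by one net that vanishes at no $x_j$, and consider the finitely many representatives belonging to our choice. For an interval $J=(\alpha,\beta)$ let

$$r_J(t)=\alpha+\frac1N\log\frac{1+e^{N(t-\alpha)}}{1+e^{N(t-\beta)}}.$$

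If $\beta=\infty$, omit the denominator, and if $\alpha=-\infty$, use reflection. This function maps $\mathbb R$ into $J$ and tends to the identity on $J$ as $N\to\infty$. Replace the term (10) at $x_j$ by

$$\chi(t)\,F(r_I(t))\cos r_{(-B,B)}\big(\varphi(r_I(t))-u_j-v_{\iota(j)}\big),$$

where $\chi$ is a difference of two logistic functions. Replace each point indicator by $e^{-N(t-\tau)^2}$.

First take $N$ large, and then take $\chi$ close enough to $1_I$ at the finitely many values of $t$ that occur. All signs of all representatives are preserved.

*Counting:* The value at $x_j$ is now a Pfaffian function of the parameters on all of $\mathbb R^p$. Indeed, on $(-B,B)$ the functions $\tan(y/B),\cos(y/B)$ form a chain, and $\cos y$ is a polynomial of degree $B$ in the second one. All other ingredients have bounded chain length and degree.

So each value has chain length $q\le Ckd$ and degree at most $Cd^2$. Since $pq\le Ck^2d^3$, Lemma 7 bounds the number of dichotomies for our choice by $2^{Ck^4d^6}(n+1)^p$. Multiplying by the number of choices proves b). □

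## VI. Smoothness

Profiles in $\mathcal T$ are smooth apart from finitely many points. We now show that smoothness on a large set is necessary in general. The proof adapts Simon's argument on boundaries of VC sets [20] to finite differences. Hieronymi and Walsberg [10] obtained smoothness on a dense open set from a tameness hypothesis on all definable sets; here a single class of nets suffices.

*Theorem 4:* Let $\kappa$ be any continuous function and let $r\ge2$. If $V_{r+1}<\infty$ for the product kernel in dimension two, then $\kappa$ is $r-2$ times continuously differentiable on an open set whose complement has Lebesgue measure zero.

*Proof:* We may assume that $\kappa(t_*)\ne0$ for some $t_*$. The functions

$$(x,h)\mapsto\Delta_h^r\kappa(b+x)=\sum_{l=0}^r(-1)^{r-l}\binom rl\kappa(b+x+lh),\qquad b\in\mathbb R, \tag{11}$$

are pointwise limits of nets with $r+1$ nodes: multiply each term by $\kappa(t_*+\epsilon h)/\kappa(t_*)$ and let $\epsilon\to0$. So they cannot realize all strict sign patterns on arbitrarily large sets.

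Let $E$ be the closed set of points $t$ such that every open interval about $t$ contains progressions $t',\dots,t'+rh$, $h>0$, with $\Delta_h^r\kappa(t')$ of each strict sign. By Lemma 10, $\kappa$ has the required smoothness off $E$. Suppose that $E$ has positive measure.

On any open interval meeting $E$, the function $\Delta_h^r\kappa$ takes both signs for *all* sufficiently small $h>0$. To see this, take a progression with a given sign. By continuity, its step may be replaced by a nearby multiple $mh$. But $\Delta_{mh}^r\kappa(t')$ is a combination with nonnegative coefficients of the values $\Delta_h^r\kappa(t'+lh)$, $0\le l\le r(m-1)$.

Fix $n$. By continuity of translation in $L_1$, there is $\eta>0$ such that any $2^n$ sets $E-b$ with $|b|<\eta$ have a common point. Suppose that $j<n$ and that $2^j$ values $b\in(-\eta,\eta)$ give all strict sign patterns of (11) on $(x_1,h_1),\dots,(x_j,h_j)$. For $j=0$ take $b=0$.

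Choose $x_{j+1}$ with $b+x_{j+1}\in E$ for all these $b$. Each $b$ has a neighborhood in $(-\eta,\eta)$ on which its pattern is unchanged. If $h_{j+1}$ is small enough, both signs occur at $(x_{j+1},h_{j+1})$ within each of these neighborhoods. By induction $n$ points are shattered, and $n$ was arbitrary, a contradiction. □

## VII. Conclusions

For continuous regular kernels, the consistency theorem for windows extends exactly when the VC dimension is $O(k\log k)$. In dimension at least four, no regular kernel permits the network to grow faster than windows do. For product kernels with Pfaffian amplitudes and phases, we have characterized finiteness of the VC dimension, distribution-free bounds, and universal consistency by one explicit condition on the phases.

Two questions are not settled here. We do not know whether the term $k^4$ in Theorem 2 can be reduced to $k\log k$, even for the Gaussian kernel. By Theorem 1, this bound on $V_k$ is equivalent to the consistency of Gaussian nets under (2). Also, for radial kernels and for a fixed input dimension, we have proved the necessity of our condition only under the hypotheses of Theorem 3.

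## Appendix A: Results Used in the Proofs

*Definition:* Real analytic functions $y_1,\dots,y_q$ on an open interval, or on $\mathbb R^p$, form a *Pfaffian chain* of length $q$ if each first partial derivative of $y_l$ is a real polynomial in the variables and $y_1,\dots,y_l$. A real polynomial in the variables and the members of a chain is called *Pfaffian*. It has degree at most $\Delta$ if all these polynomials do.

Pfaffian functions on intervals are closed under arithmetic operations, composition, differentiation, integration, real powers, $\exp$, $\log$, and $\arctan$, wherever these are analytic. The sine and cosine of a bounded Pfaffian function are Pfaffian [6].

*Lemma 6 [12]:* A nonzero Pfaffian function on an open interval has finitely many zeros. In particular, every Pfaffian function is monotone near each end.

*Lemma 7:* Let $h_1,\dots,h_n$ be Pfaffian on $\mathbb R^p$, each with chain length at most $q$ and degree at most $\Delta$. The number of vectors in $\{-1,1\}^n$ of the form $(\operatorname{sgn}h_j(\theta))_j$ is at most

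$$(n+1)^p\,2^{(pq)^2+1}(4p\Delta)^{p+pq}.$$

This is the estimate underlying [11]. By Khovanskii's theorem [6, Corollary 3.3], a common level set of at most $p$ of the functions has at most $2^{(pq)^2+1}(4p\Delta)^{p+pq}$ connected components. Warren's argument [1, Theorem 7.6] multiplies this bound by $\sum_{l\le p}\binom nl$.

*Lemma 8 (Sauer; Vapnik and Chervonenkis; see [1], [14]):* A class of VC dimension $V$ has shatter coefficient at most $(n+1)^V$, and at most $(en/V)^V$ if $n\ge V\ge1$. Moreover,

$$\boldsymbol P\Big\{L(g_n)-\inf_{g\in\mathcal G_{k_n}}L(g)>\epsilon\Big\}\le4S_{k_n}(2n)e^{-n\epsilon^2/32}.$$

*Lemma 9 ([17]; see [5]):* There is $c>0$ such that for every $k\ge2$ there is a family of at least $ck\log k$ axis-parallel rectangles in the plane with the following property. Every subfamily consists of exactly those rectangles that meet some set of at most $k$ points.

*Lemma 10 [4]:* If $r\ge2$ and a continuous function on an open interval has nonnegative $r$th differences for all positive steps, then it is $r-2$ times continuously differentiable.
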